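# INVERSE CENTER LOCATION PROBLEM ON A VERTEX-WEIGHTED TREE

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to modify the edge lengths of a tree, within given bounds and at minimum linear cost, so that a prescribed vertex becomes a center. The lengths must stay positive. Earlier algorithms for this problem assume equal vertex weights, and here the weights are arbitrary positive numbers. On a tree with $n$ vertices, the problem is solved in $O(n^2\log n\log(nU))$ time when the lengths, bounds and weights are integers not exceeding $U$. For real data it is solved in $O(n^2+hn^2\log^2 n)$ time, where $h$ is at most the height of the tree and is zero for equal weights. The exponent 2 cannot be lowered, even for weights in $\{1,2\}$ and polynomially bounded integer data, unless satisfiability of Boolean formulas of subexponential size can be decided exponentially faster than by exhaustive search.

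**Key words** Inverse optimization, weighted center, tree, parametric search, conditional lower bound.

## 1 Introduction

An emergency facility should be placed so that the worst service it provides is as good as possible. Communities differ in population and risk, so the distance to each of them is usually multiplied by a weight. This gives the classical weighted center problem [1]. If the facility already exists and cannot be moved, we may instead adjust the travelling times in the network until its site becomes optimal. The inverse center location problem asks for the cheapest such adjustment.

Let $T=(V,E)$ be a tree with $n\ge2$ vertices, edge lengths $w(e)>0$ and fixed vertex weights $\omega(u)>0$. Write $P(x,u)$ for the path between $x$ and $u$, $d_w(x,u)$ for its length, and $y^+$ for $\max\{y,0\}$. The *radius* of a vertex $x$ is
$$R_w(x)=\max_{u\in V}\omega(u)d_w(x,u),$$
and a *center* is a vertex of minimum radius. Given $s\in V$, we seek lengths $w^*$ such that

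a) $s$ is a center under $w^*$;

b) $w(e)-b^-(e)\le w^*(e)\le w(e)+b^+(e)$ for all $e\in E$;

c) subject to a) and b), the cost
$$C(w^*)=\sum_{e\in E}\big[c^+(e)(w^*(e)-w(e))^++c^-(e)(w(e)-w^*(e))^+\big]$$
is minimum.

Here $c^\pm(e)>0$, $b^\pm(e)\ge0$ and $b^-(e)<w(e)$. Lengths satisfying b) are called *admissible*, and they are always positive. Running times count arithmetic operations and comparisons.

Cai, Yang and Zhang [2] proved that the problem is NP-hard on general networks. For trees with $\omega\equiv1$, Yang and Zhang [3] gave an $O(n^2\log n)$ algorithm. Alizadeh and Burkard [4] lowered this bound to $O(n^2)$ and also treated lengths that may vanish. Other variants with equal weights allow only increases [5] or measure the cost differently [6]. Vertex weights occur in [7], where the weights rather than the lengths are modified. They also occur in the reverse problem [8], where the radius of $s$ is reduced under a budget but $s$ need not become a center. We know of no earlier solution of problem a)–c) for arbitrary weights.

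In this paper we remove the assumption $\omega\equiv1$ from the main theorem of [3]. Root $T$ at $s$, and call a vertex $x\ne s$ *mixed* if its subtree contains two vertices of different weights. Let $h$ be the largest number of mixed vertices on a path starting at $s$. We prove three results.

- For real data, the problem is solvable in $O(n^2+hn^2\log^2n)$ time. For equal weights $h=0$, which recovers the bound of [4].
- If $w$, $b^\pm$ and $\omega$ are integers not exceeding $U$, it is solvable in $O(n^2\log n\log(nU))$ time on every tree.
- Let $0<\varepsilon\le1$. An $O(n^{2-\varepsilon})$ algorithm for weights in $\{1,2\}$ and polynomially bounded integer data would decide satisfiability of formulas with $k$ variables and size $2^{o(k)}$ in time $2^{(1-\varepsilon/2)k+o(k)}$.

The decomposition into linear programs and their connection with series-parallel flows come from [3]. The new difficulty is that the distance limits imposed by a common radius move at different speeds when that radius varies. Our algorithms handle this with the tools of [9–13], and our lower bound turns it into a way of evaluating formulas.

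Section 2 reduces the problem to fewer than $n$ linear programs. Section 3 gives the two algorithms, Section 4 proves the lower bound, and Section 5 contains some remarks.

## 2 Linear Program Formulation

Let $v$ be a neighbor of $s$ and put $e_0=[s,v]$. Deleting $e_0$ leaves a tree $T_1$ rooted at $v$ and a tree $T_2$ rooted at $s$. For admissible $w'$, define
$$A(w')=\max_{u\in T_1}\omega(u)d_{w'}(s,u),\qquad B(w')=\max_{z\in T_2}\omega(z)d_{w'}(v,z).$$

**Assertion 1** i) *If $s$ is a center under $w'$, then $A(w')\le B(w')$.*

ii) *If $R_{w'}(s)=A(w')\le B(w')$, then $s$ is a center under $w'$. In particular, $s$ is a center whenever $A(w')=B(w')$.*

*Proof* i) We have $A(w')\le R_{w'}(s)\le R_{w'}(v)$. Since $w'(e_0)>0$, every $u\in T_1$ satisfies $\omega(u)d_{w'}(v,u)<A(w')$. So $R_{w'}(v)$ is attained in $T_2$ and equals $B(w')$.

ii) Every vertex of $T_2$ has radius at least $A(w')$, and every vertex of $T_1$ has radius at least $B(w')$. This proves the first statement. If $A(w')=B(w')$, then $R_{w'}(s)=A(w')$, because $d_{w'}(s,z)<d_{w'}(v,z)$ for $z\in T_2$. ∎

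We can check in $O(n^2)$ time whether $s$ is already a center. If it is not, choose $v$ on the path from $s$ to a vertex attaining $R_w(s)$. By Assertion 1 ii),
$$A(w)>B(w).\tag{1}$$
From now on, (1) is the only property of $v$ that we use.

**Assertion 2** *The inverse problem is feasible if and only if some admissible $w'$ satisfies $A(w')\le B(w')$. Every cheapest such $w'$ is an optimal solution of the inverse problem.*

*Proof* The inequality is necessary by Assertion 1 i). The admissible vectors satisfying it form a compact set. If this set is nonempty, let $w'$ minimize $C$ on it. By (1), $w'\ne w$. If $A(w')<B(w')$, a small move from $w'$ toward $w$ stays in the set and strictly lowers the cost. Hence $A(w')=B(w')$, and $s$ is a center under $w'$. ∎

The inequality $A(w')\le B(w')$ holds exactly when there are $z\in T_2$ and a number $R$ with
$$\omega(u)d_{w'}(s,u)\le R\le\omega(z)d_{w'}(v,z)\qquad\text{for all }u\in T_1.$$
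Fix $z$. These inequalities remain true if we undo an increase in $T_1$, a decrease on $P(s,z)$, or any change elsewhere in $T_2$. Writing $a$ for the new length of $e_0$, we arrive at the linear program $LP(z)$:
$$
\begin{aligned}
\min\quad & c_0(a)+\sum_{e\in T_1}c^-(e)\xi(e)+\sum_{e\in P(s,z)}c^+(e)\xi(e)\\
\text{s.t.}\quad & a+d_w(v,u)-\sum_{e\in P(v,u)}\xi(e)\le R/\omega(u), && u\in T_1,\\
& a+d_w(s,z)+\sum_{e\in P(s,z)}\xi(e)\ge R/\omega(z),\\
& 0\le\xi(e)\le b^-(e), && e\in T_1,\\
& 0\le\xi(e)\le b^+(e), && e\in P(s,z),\\
& \underline w(e_0)\le a\le\overline w(e_0).
\end{aligned}\tag{2}
$$
Here $\underline w=w-b^-$, $\overline w=w+b^+$, and
$$c_0(a)=c^+(e_0)(a-w(e_0))^++c^-(e_0)(w(e_0)-a)^+.$$
Assertion 2 now gives the following.

**Assertion 3** *If all programs $LP(z)$, $z\in T_2$, are infeasible, then so is the inverse problem. Otherwise the cheapest of their optimal solutions solves it.*

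For fixed $R$ and $a$, program (2) splits into two independent parts. Let $F(R,a)$ be the least cost of the reductions in $T_1$. Let $g_z(y)$ be the least cost of giving $P(s,z)$ length at least $y$. Both are $+\infty$ in case of infeasibility.

The function $g_z$ is obtained by using the cheapest edges first. Number the edges $e_1,\dots,e_r$ of $P(s,z)$ by nondecreasing cost $\gamma_j=c^+(e_j)$. Put $\gamma_0=0$, $L_0=d_w(s,z)$ and $L_j=L_{j-1}+b^+(e_j)$. Then
$$g_z(y)=\sum_{j=1}^r(\gamma_j-\gamma_{j-1})(y-L_{j-1})^+\qquad(y\le L_r),\tag{3}$$
and $g_z(y)=+\infty$ for $y>L_r$. After one sorting of $E$, this expression is found in $O(n)$ time for each $z$.

The optimal value of (2) for fixed $R$ is
$$\Phi_z(R)=\min_{\underline w(e_0)\le a\le\overline w(e_0)}\big\{c_0(a)+F(R,a)+g_z(R/\omega(z)-a)\big\}.\tag{4}$$
As the value of a linear program whose right-hand side is affine in $R$, it is convex and piecewise linear. It is finite exactly when some $a\in[\underline w(e_0),\overline w(e_0)]$ satisfies
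$$R/\omega(z)-d_{\overline w}(s,z)\le a\le R/\omega(u)-d_{\underline w}(v,u)\qquad\text{for all }u\in T_1.$$
There are only two lower bounds on $a$, so eliminating $a$ leaves $O(n)$ linear inequalities in $R$. Thus the domain $I_z$ of $\Phi_z$ is a closed bounded interval, possibly empty, which can be computed in $O(n)$ time. We discard $z$ if $I_z$ is empty. Otherwise we denote the smallest minimizer of $\Phi_z$ by $R_z^*$.

## 3 Combinatorial Algorithms

We first describe $F$, in a form that will also serve in Section 4.

Consider a rooted tree in which each edge has a cost $c(e)>0$ and a bound $b(e)\ge0$. Some vertices $u$, including all leaves, have a real *demand* $\delta_u$. For a vertex $x$ and a real number $p$, let $G_x(p)$ be the minimum of $\sum c(e)\xi(e)$ over the subtree of $x$, subject to $0\le\xi\le b$ and
$$p+\sum_{e\in P(x,u)}\xi(e)\ge\delta_u$$
for all demands in that subtree. On $T_1$, take
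$$c=c^-,\qquad b=b^-,\qquad\delta_u=d_w(v,u)-R/\omega(u).\tag{5}$$
Then $F(R,a)=G_v(-a)$.

An *item* is a pair consisting of a mass $\mu\in(0,\infty]$ and a real value $\theta$. A *list* is a finite collection of items, at least one of infinite mass. Sort a list by nonincreasing value and discard everything after the first infinite mass. Then lay the masses end to end on $(0,\infty)$, as intervals open on the left. The *profile* $q(\lambda)$ is the value of the item covering $\lambda$. We use two operations.

- A *merge* takes the union of several lists.
- A *cut* $(c,b)$ subtracts $b$ from $q(\lambda)$ for all $\lambda>c$. It splits at most one item.

Define the list of $x$ recursively. For each child $y$, apply the cut $(c([x,y]),b([x,y]))$ to the list of $y$. Merge the results, together with the item $(\infty,\delta_x)$ if $x$ has a demand. Denote the resulting profile by $q_x$. The number of items is at most twice the number of vertices in the subtree.

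**Assertion 4** *For all $x$ and $p$,*
$$G_x(p)=\int_0^\infty(q_x(\lambda)-p)^+\,d\lambda.\tag{6}$$
*If this is finite, an optimal reduction on the edge $e$ from $x$ to a child $y$ is*
$$\xi(e)=\min\{b(e),\,(q_y(c(e))-p)^+\}.\tag{7}$$

*Proof* The integral equals $\sum\mu(\theta-p)^+$, summed over the items, with $\infty\cdot0=0$. Discarding items after an infinite mass does not change this sum. So the integral is additive under merges, and the item $(\infty,\delta_x)$ expresses the constraint $p\ge\delta_x$.

The branches below $x$ are independent. By induction, it remains to show that for a profile $q$,
$$\min_{0\le\xi\le b}\Big\{c\xi+\int_0^\infty(q-p-\xi)^+\Big\}=\int_0^c(q-p)^++\int_c^\infty(q-b-p)^+.$$
For every $\xi\in[0,b]$ we have
$$\xi+(q-p-\xi)^+\ge(q-p)^+\ \text{ on }(0,c],\qquad(q-p-\xi)^+\ge(q-b-p)^+\ \text{ on }(c,\infty).$$
Take $\xi=\min\{b,(q(c)-p)^+\}$. Either $\xi=0$, or $\xi\le q(c)-p\le q(\lambda)-p$ for all $\lambda\le c$. So the first inequality is an equality. Either $\xi=b$, or $\xi\ge q(c)-p\ge q(\lambda)-p$ for all $\lambda>c$. So the second is an equality too. Integrating completes the proof. ∎

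We need three known results.

**Fact A** (Booth and Tarjan [9]). For a two-terminal series-parallel network with $N$ arcs, the marginal cost of a minimum cost flow, as a step function of the flow value, can be computed in $O(N\log N)$ time. In this computation, arc costs are only added, subtracted and compared.

**Fact B** (Cole [10], refining Megiddo [11]). Suppose we are given $N$ affine functions of one variable and a closed interval containing an unknown number $R^*$. Suppose a test decides, for any interior point $\rho$, whether $R^*>\rho$. With $O(\log N)$ tests and $O(N\log N)$ further time, one can find a closed subinterval containing $R^*$ and an ordering of the functions that is nonincreasing at every point of that subinterval.

**Fact C** (Zemel [12], using the search method of Megiddo [13]). A sum of $N$ positive parts of affine functions of at most two variables can be minimized in $O(N)$ time.

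Fact C also applies over a bounded convex polygon given by $O(1)$ inequalities. Indeed, if the unconstrained minimizer found lies outside the polygon, convexity gives a constrained minimizer on one of the sides. Each side is a problem in one variable.

For a given $R$, Fact A computes $q_v$ in $O(n\log n)$ time. To see this, direct $T_1$ away from $v$. Replace each edge $e$ by two parallel arcs, one of capacity $c(e)$ and cost $0$, the other of infinite capacity and cost $b(e)$. Join every $u$ to a new sink by an arc of infinite capacity and cost $-\delta_u$. This network, modelled on the one in [3], is series-parallel. Parallel composition performs a merge, and series composition with the two arcs of $e$ performs its cut. Hence the marginal cost is $-q_v$.

By induction, $q_v$ is constant beyond $\sum_ec(e)$, so any larger number can replace the infinite capacities. Negative costs can be avoided by adding a common constant to the arcs entering the sink.

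**Assertion 5** *For $\rho$ in the interior of $I_z$, one can decide whether $R_z^*>\rho$ in $O(n\log n)$ time.*

*Proof* Compute the list of $v$ for $R=\rho$. By (3) and (6), the expression minimized in (4) is a sum of $O(n)$ positive parts of affine functions of $a$, restricted to an interval. Sorting the breakpoints and scanning them gives $\Phi_z(\rho)$.

In this computation, quantities depending on $R$ are only added, subtracted, compared, and multiplied by numbers independent of $R$. We may therefore run it at $R=\rho+\eta$ with $\eta>0$ infinitesimal, comparing expressions $y_0+y_1\eta$ lexicographically. This yields the right derivative of $\Phi_z$ at $\rho$ within the same time bound. By convexity, $R_z^*>\rho$ exactly when this derivative is negative. ∎

Call a closed interval $J$ with $R_z^*\in J\subseteq I_z$ *resolved* if we know a single list of $O(n)$ items, with constant masses and values affine in $R$, whose profile is $q_v$ for every $R\in J$.

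**Assertion 6** *Given a resolved interval, the optimal value of $LP(z)$ and an optimal pair $(R,a)$ can be found in $O(n)$ time.*

*Proof* Minimize the expression in (4) jointly over $R\in J$ and $a$. The items of finite mass, formula (3) and $c_0$ contribute $O(n)$ positive parts of affine functions of $(R,a)$. The only constraints are the bounds on $R$ and $a$, one inequality from the item of infinite mass, and $R/\omega(z)-a\le L_r$. Fact C applies. ∎

The modifications themselves are needed only for the best $z$. On $P(s,z)$ we use the cheapest edges first. On $T_1$ we build all lists at the optimal $R$ by plain merging, in $O(n^2)$ time. We then apply (7) from the root downward, starting with $p=-a$ and passing $p+\xi(e)$ to the child.

It remains to find a resolved interval. We give two methods.

*Real data.* In a subtree whose vertices have a common weight $\omega_0$, changing $R$ shifts all demands equally. Its list at $R=0$ therefore gives its list for every $R$, after $R/\omega_0$ is subtracted from all values. We compute these lists once for the maximal such subtrees of $T_1$, in $O(n\log n)$ total time.

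The remaining vertices of $T_1$ are mixed. All ancestors in $T_1$ of a mixed vertex are mixed, so these vertices occupy at most $h$ levels. Start with $J=I_z$ and process the levels from the bottom. We maintain that every list already built has constant masses, affine values, and one sorted order valid throughout $J$.

At a given level, first apply the cuts to the lists of the children. Where a cut falls depends only on the order and the masses, so it is the same for all $R\in J$. Vertices on one level have disjoint subtrees, so only $O(n)$ items take part in the merges at this level. Apply Fact B to the values of all these items at once, using Assertion 5 as the test. This shrinks $J$ and gives an order with which every merge on the level can be performed. The stated property is preserved.

Each level costs $O(n\log^2n)$ time, and the final interval is resolved. With Assertion 6, each $LP(z)$ takes $O(n+hn\log^2n)$ time. Assertion 3 gives our first theorem.

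**Theorem 1** *For real data, problem* a)–c) *on a tree with arbitrary positive vertex weights can be solved, or shown infeasible, in $O(n^2+hn^2\log^2n)$ time.*

*Integer data.* Suppose that $w$, $b^\pm$ and $\omega$ are integers not exceeding $U$. The costs may be arbitrary. By (5) and the definition of a cut, every item has a value of the form $\kappa-R/\omega(u)$ with $\kappa$ an integer. Two distinct functions of this form can meet only at
$$R=\frac{(\kappa-\kappa')\,\omega(u)\omega(u')}{\omega(u')-\omega(u)},$$
which is a fraction with denominator at most $U$. Distinct fractions of this kind differ by at least $U^{-2}$.

We have $I_z\subseteq[0,2nU^2]$. So $O(\log(nU))$ bisection steps, each using Assertion 5, produce an interval $J\ni R_z^*$ of length less than $U^{-2}$. It contains at most one fraction with denominator at most $U$. The continued fraction algorithm finds this fraction, or shows that there is none, in $O(\log(nU))$ operations. If it lies in the interior of $J$, one more test makes it an endpoint.

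Now no two distinct functions of the above form meet in the interior of $J$. By induction from the leaves, every merge can use one order for all $R\in J$. Hence, for each $\lambda$, the number $q_v(\lambda)$ is an affine function of $R$ on $J$. Compute $q_v$ at the two endpoints of $J$, take the common refinement of the two step functions, and interpolate on each of its $O(n)$ steps. This resolves $J$. If $J$ is a single point, one computation suffices.

Each $LP(z)$ thus takes $O(n\log n\log(nU))$ time, and we obtain the second theorem.

**Theorem 2** *If the lengths, bounds and vertex weights are integers not exceeding $U$, then problem* a)–c) *on a tree can be solved, or shown infeasible, in $O(n^2\log n\log(nU))$ time.*

## 4 The Case of Two Vertex Weights

Both algorithms may process $T_1$ anew for every $z$. In this section we show that avoiding this by a polynomial factor would speed up satisfiability testing, even if only the weights 1 and 2 occur.

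Splitting the variables into two halves follows Williams [14]. The use of general formulas as a source of hardness follows Abboud, Hansen, Vassilevska Williams and Williams [15]. The recursion below doubles a network while multiplying its number of breakpoints, in the spirit of Carstensen's construction for parametric shortest paths [16].

Let $\varphi$ be a formula with $k$ variables and depth $\Delta$, built from literals by binary AND and OR gates. Put
$$\ell=\lceil\sqrt{k/2}\,\rceil,\qquad m=2^\ell,\qquad N=m^\ell=2^{k/2+O(\sqrt k)}.$$
Add unused variables until there are $2\ell^2$. Write an assignment as $(\alpha,\beta)$, where each half has $\ell^2$ bits. Regard $\alpha$ as a sequence of digits $\alpha_1,\dots,\alpha_\ell\in\{0,\dots,m-1\}$, and define
$$D_j=(4m)^j,\qquad t_j(\alpha)=\sum_{i=1}^j\alpha_iD_i,\qquad t(\alpha)=t_\ell(\alpha),\qquad K=D_{\ell+1}.$$
Since $D_1\ge8$, for $1\le j\le\ell+1$ we have
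$$0\le t_{j-1}(\alpha)\le\frac{(m-1)(D_j-D_1)}{4m-1}\le\frac{D_j}4-2.\tag{8}$$

A *gadget* is a rooted tree as in Assertion 4, in which all $c(e)$ and $b(e)$ are positive integers and only leaves have demands. Each demand is $\kappa+t$ or $\kappa-t$, where $\kappa$ is an integer depending on the leaf and $t$ is a parameter.

The profile at the root is constant on each interval $(j-1,j]$. We therefore view it as a sequence $q_1\ge q_2\ge\cdots$, and (6) becomes $\sum_j(q_j-p)^+$. The definitions give four operations on gadgets.

- Adding an integer to every $\kappa$ adds it to every term.
- Placing a new root above the old one, with an edge of cost $c$ and bound $b$, performs the cut $(c,b)$. This subtracts $b$ from all terms after the $c$-th.
- Identifying the roots of several gadgets, each with at least one edge, merges their sequences.
- Multiplying all costs by $m$ replaces $q(\lambda)$ by $q(\lambda/m)$, so it repeats every term $m$ times.

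A gadget *computes* an integer function $f(\alpha)$ *at index* $\mu\ge2$ if $q_\mu=f(\alpha)$ whenever $t=t(\alpha)$. The index does not depend on $\alpha$. Single vertices with demands $t$ and $-t$ compute $t(\alpha)$ and $-t(\alpha)$ at index 2.

**Assertion 7** *Let $S$ be a set of $m$ integers with $|f(\alpha)-\sigma|\le K$ for all $\alpha$ and all $\sigma\in S$. From gadgets computing $f$ and $-f$, one can build a gadget that computes $\operatorname{dist}(f,S)=\min_{\sigma\in S}|f-\sigma|$ and its negative at consecutive indices. The construction adds $2(m+1)$ edges.*

*Proof* Let $S=\{\sigma_1<\dots<\sigma_m\}$, let $f$ be computed at index $\mu$, and put $\pi=m(\mu-1)$. Multiply the costs by $m$, so that the terms $\pi+1,\dots,\pi+m$ all equal $f$. Add $2K-\sigma_1$ to every term, and apply the $m+1$ cuts
$$(\pi,2K),\qquad(\pi+i,\ \sigma_{i+1}-\sigma_i)\quad(1\le i<m),\qquad(\pi+m,2K).$$
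The first $\pi$ terms are now at least $K$. The next $m$ terms are $f-\sigma_1,\dots,f-\sigma_m$, and all later terms are at most $-K$.

Do the same for $-f$ and $-S$, with $\pi'$ in place of $\pi$, and merge the two gadgets. After the first $\pi+\pi'$ terms come the $2m$ numbers $\pm|f-\sigma_i|$ in nonincreasing order. The $m$-th of these is $\operatorname{dist}(f,S)$, and the next is its negative. ∎

**Assertion 8** *For each $i\le\ell$ and each map $\chi:\{0,\dots,m-1\}\to\{0,1\}$, the function $\chi(\alpha_i)$ is computed by a gadget with $O(2^\ell m)$ edges and height $O(\ell m)$. Its index and all its data have absolute value at most $2^{O(k)}$.*

*Proof* Put $f_j=t_j(\alpha)$ for $j\ge i$, and $f_j=t_j(\alpha)+\chi(\alpha_i)$ for $j<i$. Then $f_\ell=t(\alpha)$ and $f_0=\chi(\alpha_i)$. With $y$ ranging over $\{0,\dots,m-1\}$, let
$$S_i=\{yD_i-\chi(y)\},\qquad S_j=\{yD_j\}\quad(j\ne i).$$
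We have $f_j-f_{j-1}\in S_j$. By (8), $0\le f_{j-1}\le D_j/4-1$, while distinct members of $S_j$ are at least $D_j-1$ apart. Therefore
$$f_{j-1}=\operatorname{dist}(f_j,S_j).$$
All values of $f_j$ and all members of $S_j$ lie in $[-1,K/4]$, so Assertion 7 applies. Use it for $j=\ell,\dots,1$, starting from the two single vertices and afterwards taking two copies of the preceding gadget.

Each step doubles the number of edges and adds $2(m+1)$ more. It raises the height by $m+1$, and multiplies the largest of the costs and indices by at most $2m$. It changes each $\kappa$ by at most $3K$ and creates bounds of at most $2K$. Since $(2m)^\ell$ and $K$ are $2^{O(k)}$, the estimates follow. ∎

The cost of a gadget includes the terms before the computed one, so these must be controlled. A gadget computing a Boolean function at index $\mu$ is called *clean* if, for all $\alpha$,
$$q_j\ge1\quad(j<\mu),\qquad q_j\le0\quad(j>\mu).$$
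Its *overhead* is $\sum_{j<\mu}q_j$, a function of $\alpha$. Any gadget computing a Boolean function becomes clean if we add 1 and apply the cuts $(\mu-1,1)$ and $(\mu,1)$.

Assertion 8 thus gives clean gadgets for the $2\ell^2$ literals of $\alpha$ and for the constants 0 and 1. Fix these *basic* gadgets. Call a function of $\alpha$ *simple* if it is given explicitly as an integer combination of their overheads and the constant 1.

To *lift* a clean gadget by an integer $H\ge1$, add $H$ and apply the cut $(\mu,H)$. Its first $\mu$ terms, called the *lifted terms*, are then at least $H$, and the others are at most 0. If the gadget computed $f$, the lifted terms sum to its overhead plus $f+\mu H$.

**Assertion 9** *For every $\beta$, the function $1-\varphi(\,\cdot\,,\beta)$ has a clean gadget with simple overhead. The gadget and the coefficients of its overhead can be constructed in time $2^{O(\sqrt k+\Delta)}$. Its height is $O(\ell m+\Delta)$, and its index and data have absolute value at most $2^{O(k+\Delta)}$.*

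*Proof* We construct such gadgets for every subformula and its negation, by induction on depth. Once $\beta$ is fixed, the basic gadgets cover the leaves. By De Morgan's laws, it suffices to construct $f\vee g$ and $f\wedge g$ from $f,\neg f,g,\neg g$.

For $f\vee g$, merge the gadgets for $f$ and $g$, whose indices are $\mu$ and $\mu'$. Their overhead terms come first, followed by $\max\{f,g\}$ at index $\mu+\mu'-1$. The cut $(\mu+\mu'-1,1)$ makes the result clean. Its overhead is the sum of the two overheads.

For $f\wedge g$, lift the gadgets for $\neg f$ and $f\vee\neg g$ by 1, and merge them with the gadgets for $f$ and $g$. The lifted terms and the overhead terms of $f$ and $g$ come first. Let $M$ be their number. They are followed by $\max\{f,g\}$, then $\min\{f,g\}$, and then nonpositive terms. The first $M+1$ terms sum to a simple function plus
$$(1-f)+\max\{f,1-g\}+\max\{f,g\}.$$
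This expression equals 2 for all $f,g\in\{0,1\}$. Now add 1 and apply the cut $(M+1,1)$. The result is clean, computes $f\wedge g$ at index $M+2$, and has simple overhead.

Each gate uses at most five copies of earlier gadgets and $O(1)$ new edges. It increases the largest index by at most a constant factor and changes each $\kappa$ by $O(1)$. The bounds now follow from Assertion 8. ∎

Lift the $N$ gadgets of Assertion 9 by $K$, and merge them into a gadget $\Gamma$ with root $v$. Let $M\ge2$ now be the total number of lifted terms. Let $\nu(\alpha)$ be the number of $\beta$ for which $\varphi(\alpha,\beta)$ is false.

By (8), $0\le3t(\alpha)<K$. So at $t=t(\alpha)$, exactly the lifted terms exceed $3t$, and
$$\sum_j(q_j-3t)^+=Y(\alpha)+\nu(\alpha),\tag{9}$$
where $Y(\alpha)$ is a simple function minus $3Mt(\alpha)$. To evaluate $Y(\alpha)$, we need only evaluate the $2\ell^2+2$ basic gadgets, storing their sequences as lists of items. All $N$ values are therefore found in time $N2^{O(\sqrt k+\Delta)}$. Put
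$$Y^*=\max_\alpha Y(\alpha),\qquad y_\alpha=Y^*-Y(\alpha),\qquad\rho_\alpha=\rho_0+4t(\alpha),$$
where $\rho_0$ is a positive even integer chosen below.

We now build an instance of the inverse problem. Unless stated otherwise, vertex weights and costs are 1 and bounds are 0.

1. Give each edge of $\Gamma$ the data $w(e)=b(e)+1$, $b^-(e)=b(e)$ and $c^-(e)=c(e)$. Join $v$ to a new vertex $s$ by an edge of length 1.
2. Attach a new pendant vertex $u$ to each leaf of $\Gamma$. Put $\omega(u)=2$ if the demand of that leaf is $\kappa+t$, and $\omega(u)=1$ if it is $\kappa-t$. Choose the length of the new edge so that $d_w(s,u)=\kappa+\rho_0/\omega(u)$.
3. For each $\alpha$, join a new leaf $z_\alpha$ to $s$ by an edge of length $\rho_\alpha-1-y_\alpha$ with $b^+=y_\alpha$.

The numbers $|\kappa|$, $y_\alpha$ and the total length of $\Gamma$ are at most $2^{O(k+\Delta)}$. So we can choose $\rho_0\le2^{O(k+\Delta)}$ such that all lengths are positive. The tree $T_1$ is $\Gamma$ with its pendant vertices, and $T_2$ is a star.

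**Assertion 10** *The optimal value of this instance is $Y^*+\min_\alpha\nu(\alpha)$.*

*Proof* Here $a=1$, and we write $F(R)$ for $F(R,1)$. Every non-pendant vertex of $T_1$ has weight 1 and lies above a pendant vertex, so its constraint in (2) is redundant.

The pendant edges cannot change. For $R=\rho_0+4t$, a pendant vertex $u$ requires a total reduction of at least
$$d_w(s,u)-R/\omega(u)=\kappa-4t/\omega(u)$$
on its path in $\Gamma$. This is $(\kappa+t)-3t$ if $\omega(u)=2$, and $(\kappa-t)-3t$ if $\omega(u)=1$. By (6) and (9),
$$F(\rho_\alpha)=Y(\alpha)+\nu(\alpha)>0.\tag{10}$$
In particular, $A(w)>\max_\alpha\rho_\alpha\ge B(w)$. So (1) holds and Assertion 3 applies.

Lowering $R$ by $\eta\ge0$ raises every required reduction by at least $\eta/2$. Cuts and merges are monotone and commute with adding a constant, so every term of the corresponding profile also rises by at least $\eta/2$. At least two summands in (9) are positive. Consequently,
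$$F(\rho_\alpha-\eta)\ge F(\rho_\alpha)+\eta.\tag{11}$$

The program $LP(s)$ is infeasible, since it requires $R\le1$. The program $LP(z_\alpha)$ requires $R\le\rho_\alpha$, and
$$\Phi_{z_\alpha}(\rho_\alpha-\eta)=F(\rho_\alpha-\eta)+(y_\alpha-\eta)^+.$$
By (11), this is smallest at $\eta=0$. By (10), its value there is $Y^*+\nu(\alpha)$. ∎

The formula is satisfiable exactly when $\nu(\alpha)<N$ for some $\alpha$. Taking $Z=Y^*+N$, we have proved the following theorem.

**Theorem 3** *From a formula with $k$ variables and depth $\Delta$, one can construct in time $2^{k/2+O(\sqrt k+\Delta)}$ an integer $Z$ and an instance of problem* a)–c) *whose optimal value is less than $Z$ if and only if the formula is satisfiable. The instance has vertex weights in $\{1,2\}$, integer data at most $2^{O(k+\Delta)}$, height at most $2^{O(\sqrt k)}+O(\Delta)$, and*
$$2^{k/2}\le n\le2^{k/2+O(\sqrt k+\Delta)}.$$

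A formula of size $L$ can be converted, in time polynomial in $L$, into an equivalent formula of depth $O(\log L)$ [17]. For $L=2^{o(k)}$, the instance therefore has $n=2^{k/2+o(k)}$ and $h\le n^{o(1)}$. Its data are bounded by a fixed polynomial in $n$.

**Corollary** *Let $0<\varepsilon\le1$. Suppose problem* a)–c) *can be solved in $O(n^{2-\varepsilon})$ time on trees with weights in $\{1,2\}$ and polynomially bounded integer data. Then satisfiability of formulas with $k$ variables and size $2^{o(k)}$ can be decided, in the same machine model, in time $2^{(1-\varepsilon/2)k+o(k)}$.*

On these instances, Theorems 1 and 2 both give time $n^{2+o(1)}$. So their exponent is best possible unless such a satisfiability algorithm exists.

**Remark 1** The corollary does not rest on the Strong Exponential Time Hypothesis. That hypothesis concerns clauses of bounded width, for which subexponential algorithms have recently been announced (see [18]). The corollary covers clauses of unbounded width and arbitrary formulas of subexponential size. For this class we know of no algorithm with running time $2^{(1-\varepsilon)k}$ for a fixed $\varepsilon>0$.

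## 5 Concluding Remarks

Theorems 1 and 2 also hold when $s$ must be optimal among all points of the tree, including points inside edges. Replace $d_{w'}(v,z)$ by $d_{w'}(s,z)$ in the definition of $B$. If $A>B$, a small move from $s$ along $e_0$ lowers the radius, which gives Assertion 1 i). Every point is at least as far as $s$ from all vertices of $T_1$, or from all vertices of $T_2$, which gives Assertion 1 ii). The only change in (2) is that $a$ disappears from the second constraint, and the algorithms apply as before.

Two questions remain. First, the bound of Theorem 1 is $O(n^3\log^2n)$ in the worst case, and we do not know whether a near-quadratic bound independent of the data holds on all weighted trees. Second, Assertion 1 uses the positivity of the lengths, so the weighted problem in which edges may shrink to length zero is not covered here.
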